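# The Sample Complexity of Non-Adaptive Learning in the Feature Deception Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who wants to deceive an attacker must first learn what attracts him. In the feature deception problem, Shi et al. learn a log-linear score on $m$ features from $m$ feature configurations, with a sample bound that grows at least as $m^5/\epsilon^2$. We study how far this can be improved when the weights lie in $[-1,1]$, the confidence is constant, and the defender fixes in advance $K$ configurations of at most $n$ targets with features in $[0,1]$. (1) For $K\ge m$, the optimal number of attacks is of order $\epsilon^{-2}(m^4/(Kn^2)+m^{5/2})$, up to a factor $\sqrt{\ln n}$ in the second term. (2) For $K<m$, the same holds with $n^2$ replaced by $n^{2/d}$, where $d=\lceil m/K\rceil$, provided that $d$ is fixed, $n\ge2^d$, and $m/K$ stays away from the integers. The exponent of $m$ can therefore form a staircase. With about $m^{1/4}$ targets, $m$ configurations need $\Theta(m^{5/2}/\epsilon^2)$ attacks, whereas $0.99m$ and $0.51m$ configurations both need $\Theta(m^{11/4}/\epsilon^2)$.

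## 1 Introduction

A honeynet lets a defender watch an attacker choose among machines whose appearance she controls. Running one consumes three resources. She must host the machines, reconfigure them, and wait for attacks. She would like to know how much of one resource she can save by spending more of another.

The *feature deception problem (FDP)* of Shi et al. [16] makes this question precise. The attacker scores each of $n$ targets by its $m$ observed features and attacks with probability proportional to the score. The defender needs the score within a factor $1+\epsilon$ at every feature vector, because her planning step may select any of them.

Theorem 1 of [16] achieves this with probability $1-\delta$ from $m$ configurations, using on the order of $\alpha^4m^4\rho^{-1}\epsilon^{-2}\log(nm/\delta)$ attacks on each. Here $\alpha\ge1$ is the norm of an inverse feature difference matrix, and $\rho\le1/n$ is the least attack probability. Even for the best configurations, the total is at least of order $nm^5/\epsilon^2$. In this bound extra targets only hurt, and the number $m$ of configurations comes from solving a linear system. We show that extra targets help polynomially. We also show that $m$ configurations is a real threshold, although about $m/(n-1)$ already identify the weights.

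| Configurations $K$ | Optimal number of attacks |
|---|---|
| $K=m$ | $\Theta(m^{5/2}/\epsilon^2)$ |
| $0.51m\le K\le0.99m$ | $\Theta(m^{11/4}/\epsilon^2)$ |
| $0.34m\le K\le0.49m$ | $\Theta(m^{17/6}/\epsilon^2)$ |

*Table 1. Non-adaptive learning of weights in $[-1,1]^m$ with $n=\lceil m^{1/4}\rceil$ targets.*

**Our Contributions.** We consider non-adaptive defenders and weights in $[-1,1]^m$. Let $d=\lceil m/K\rceil$ be fixed. If $K<m$, assume that $n\ge 2^d$ and that $m/K$ is bounded away from the integers.

First, we prove that every such defender, even a randomized one, needs
$$\Omega\left(\frac1{\epsilon^2}\left(\frac{m^4}{Kn^{2/d}}+\frac{m^{5/2}}{\sqrt{\ln n}}\right)\right)$$
attacks. To cover $m$ directions, the configurations must often be informative in $d$ directions at once. We show that $n$ targets typically supply only $O(n^{2/d})$ Fisher information in the $d$-th direction.

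Second, we construct configurations that attain this bound, apart from the factor $\sqrt{\ln n}$. They place the targets at the vertices of products of regular polygons. The two bounds match up to constants whenever $Kn^{2/d}=O(m^{3/2})$ or $n$ is bounded.

## 2 The Learning Problem

*Attacker.* A configuration $x$ is a list of at most $n$ vectors $x_i\in[0,1]^m$, where $n\ge2$. The attacker has unknown weights $w\in[-1,1]^m$ and score $f_w(x_i)=e^{\langle w,x_i\rangle}$. He attacks target $i$ with probability $p_i(w)=f_w(x_i)/\sum_jf_w(x_j)$.

*Defender.* Before seeing any attack, the defender chooses configurations $x^1,\dots,x^K$ and counts $N_k\ge0$ with $\sum_kN_k\le N$. She may choose them at random. She observes $N_k$ independent attacks on each $x^k$ and outputs any function $\hat f$. Given $0<\epsilon\le1$, she *succeeds* if
$$\frac1{1+\epsilon}\le \frac{f_w}{\hat f}\le1+\epsilon\quad\text{on all of }[0,1]^m.$$
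Let $N^*=N^*(m,n,K,\epsilon)$ be the least $N$ for which she can succeed with probability at least $2/3$ for every $w\in[-1,1]^m$.

If $\|\hat w-w\|_1\le\epsilon/2$, then $f_{\hat w}$ succeeds. Conversely, if one output succeeds for both $w$ and $w'$, then $|\langle w-w',\cdot\rangle|\le2\epsilon$ on $[0,1]^m$, and so
$$\|w-w'\|_1\le4\epsilon.\tag{1}$$

*Information.* Put $\bar x=\sum_ip_ix_i$. The Fisher information of one attack is
$$\Sigma_x(w)=\sum_ip_i(x_i-\bar x)(x_i-\bar x)^T=\sum_{i<j}p_ip_j(x_i-x_j)(x_i-x_j)^T.\tag{2}$$
It has rank at most $n-1$, and it is the Hessian of $-\ln p_i$ for every $i$. If the log-scores are shifted by amounts lying in an interval of length $a$, then every attack probability, and hence every variance, changes by a factor in $[e^{-a},e^a]$. In particular,
$$\Sigma_x(w+h)\preceq e^{\|h\|_1}\Sigma_x(w).\tag{3}$$

*Notation.* Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $S|_U$ for the restriction of a quadratic form to a subspace $U$, and $\Pi_U$ for the orthogonal projection onto $U$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $d,\eta$ below, or on $r$ in Lemma 2.

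*Known results.* We use the following four facts.

- **(A)** [6] If $S=\sum_j\zeta_j\zeta_j^T$ and $s\ge0$, there are at most $s$ of the vectors $\zeta_j$ whose orthogonal complement $U$ satisfies $\operatorname{tr}S|_U\le(s+1)\sum_{l>s}\lambda_l(S)$.
- **(B)** [2] If $Z$ is a nonzero polynomial of degree at most two in a uniform point of a convex body, then $\Pr(|Z|\le a\,\mathbb E|Z|)\le C\sqrt a$ for all $a>0$, with $C$ absolute.
- **(C)** [14] The intersection of the $\ell_1$ unit ball with an $\ell$-dimensional linear subspace has volume at most $2^\ell/\ell!$.
- **(D)** [15] If $z$ has independent coordinates with densities at most $1$, and $\omega$ is a unit vector, then $\langle z,\omega\rangle$ has density at most $\sqrt2$.

## 3 Limits on Learning the Adversary's Preferences

**Theorem 1.** *Fix an integer $d\ge1$ and $\eta\in(0,1)$. Suppose that $K\ge m/d$, that $(d-1)K\le(1-\eta)m$, and that $m$ is large enough in terms of $d$ and $\eta$. Then, for all $n\ge2$ and $0<\epsilon\le1$,*
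$$N^*\ge\frac c{\epsilon^2}\left(\frac{m^4}{Kn^{2/d}}+\frac{m^{5/2}}{\sqrt{\ln n}}\right).$$

For $d=1$, the conditions on $K$ say only that $K\ge m$.

We first bound the information in models of constant dimension. We then transfer these bounds to dimension $m$ by a random restriction, and finally find a large subspace about which the defender learns little.

### 3.1 Information in Constant Dimension

An *$r$-dimensional model* consists of at most $n$ probabilities $p_i(y)\propto\exp(b_i+\langle v_i,y\rangle)$ for $y\in[0,1]^r$. The numbers $b_i$ and vectors $v_i\in\mathbb R^r$ are arbitrary. Let $\bar v(y)$ and $S(y)$ be the mean and covariance of $v_i$ under $p(y)$. As in (2), $S$ is the Hessian of each $-\ln p_i$.

**Lemma 1.** *If $\psi$ is smooth and convex on a compact interval and $\tau>0$, then*
$$\int_{\{\psi''\ge\tau\}}e^{-\psi}\le\sqrt{2\pi/\tau}\,\max e^{-\psi}.$$

*Proof.* Let $t_0$ minimize $\psi$. For $t>t_0$, let $\mu(t)$ be the measure of $[t_0,t]\cap\{\psi''\ge\tau\}$. Then $\psi'\ge\tau\mu\ge\tau\mu\mu'$ almost everywhere, so $\psi(t)\ge\psi(t_0)+\tau\mu(t)^2/2$. The part of the integral to the right of $t_0$ is therefore at most $e^{-\psi(t_0)}\int_0^\infty e^{-\tau\mu^2/2}d\mu$. The left part is bounded in the same way. ∎

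**Lemma 2.** *In an $r$-dimensional model, for every $\tau>0$, the set $A=\{y:S(y)\succeq\tau I\}$ has volume at most $Cn^{1/r}/\sqrt\tau$.*

*Proof.* Fix $i$, and let $g=p_i$ on the cube and $g=0$ elsewhere. This function is log-concave. Put $P_i=\int g$, and let $M=g(y_0)\le1$ be its maximum. Let $\ell>0$ be the diameter of the convex set $\{g\ge M/2\}$, attained in the unit direction $\nu$.

Log-concavity along rays from $y_0$ gives $g(y)\le2M\cdot2^{-\|y-y_0\|_2/\ell}$. Hence $P_i\le C\ell^r$.

Let $\operatorname{sh}(a)$ be the $(r-1)$-dimensional volume of the projection of $\{g\ge a\}$ onto $\nu^\perp$. For $0<a\le M/2$, the length of the chords of this set in direction $\nu$ is a concave function on the projection, with maximum at least $\ell$. Comparison with a cone gives $\operatorname{vol}\{g\ge a\}\ge\ell\operatorname{sh}(a)/r$. Since $\operatorname{sh}$ is nonincreasing,
$$\int_{\nu^\perp}\max_tg(z+t\nu)\,dz=\int_0^M\operatorname{sh}(a)\,da\le2\int_0^{M/2}\operatorname{sh}(a)\,da\le\frac{2rP_i}\ell\le CP_i^{1-1/r}.$$

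Apply Lemma 1 to $-\ln p_i$ on each chord of the cube parallel to $\nu$. This yields $\int_Ap_i\le CP_i^{1-1/r}/\sqrt\tau$. Now sum over $i$. As $\sum_iP_i=1$, concavity gives $\sum_iP_i^{1-1/r}\le n^{1/r}$. ∎

Lemma 2 says that $d$ large eigenvalues are uncommon. However, an uncommon configuration could still cover as many as $n-1$ directions. The next lemma shows that this is too rare to help.

**Lemma 3.** *For each $d\ge1$ there is $D\ge d$, depending only on $d$, such that every $D$-dimensional model satisfies*
$$\operatorname{vol}\{y:S(y)\succeq\tau I\}\le C\tau^{-d}\qquad\text{for all }\tau\ge n^{2/d}.$$

*Proof.* Choose $H$ with $3d(3/4)^H<1$. Set $s_0=0$, $s_{h+1}=s_h+4d(s_h+2)$ and $D=s_H+1$. Write $\lambda_l=\lambda_l(S(y))$. Note that $n\le\tau^{d/2}$ and $\tau>1$.

If $\lambda_1>\tau^{3d}$, some diagonal entry of $S$ exceeds $\tau^{3d}/D$. Apply Lemma 1 along coordinate lines and sum over the targets. This set then has volume at most $Cn\tau^{-3d/2}\le C\tau^{-d}$.

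Next take $h<H$, $s=s_h$ and $r=4d(s+2)$. We claim that
$$B_h=\{y:\lambda_{s+1}\ge\tau,\ \lambda_{s+r}\ge\lambda_{s+1}^{3/4}\}$$
also has volume at most $C\tau^{-d}$.

For $y\in B_h$, choose $\Lambda\in\{\tau,2\tau,4\tau,\dots\}$ with $\Lambda\le\lambda_{s+1}<2\Lambda$. By (2) and (A), there are at most $s$ differences $v_i-v_j$ whose orthogonal complement $U$ has $\operatorname{tr}S|_U\le2D^2\Lambda$. By eigenvalue interlacing, $S|_U$ has $r$ eigenvalues of size at least $\Lambda^{3/4}$. Thus
$$\operatorname{tr}S(y)|_U\le2D^2\Lambda,\qquad\det\left(I+\Lambda^{-1/2}S(y)|_U\right)\ge\Lambda^{r/4}.\tag{4}$$
There are at most $n^{2s}$ possible subspaces $U$.

Fix $U$, $\Lambda$ and a slice of the cube parallel to $U$. On the slice, consider
$$\Psi(y)=\Pi_U\left(y+\Lambda^{-1/2}\bar v(y)\right).$$
This is the gradient of a strictly convex function, so it is injective. Its Jacobian is the determinant in (4).

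The trace in (4) equals $\sum_ip_i\|\Pi_U(v_i-\bar v)\|_2^2$. Wherever (4) holds, some $i$ therefore has $\|\Pi_U(v_i-\bar v)\|_2\le D\sqrt{2\Lambda}$. Since $\|y\|_2\le\sqrt D$, the point $\Psi(y)$ is then within $3D$ of $\Lambda^{-1/2}\Pi_Uv_i$. So $\Psi$ maps the part of the slice satisfying (4) into at most $n$ fixed balls of radius $3D$. By change of variables, that part has volume at most $Cn\Lambda^{-r/4}$.

Integrating over slices and summing over $U$ and $\Lambda$ proves the claim:
$$\operatorname{vol}B_h\le Cn^{2s+1}\tau^{-d(s+2)}\le C\tau^{-d}.$$

Finally, suppose that $\lambda_D\ge\tau$, that $\lambda_1\le\tau^{3d}$, and that $y$ lies in no $B_h$. Then $\lambda_{s_{h+1}+1}\le\lambda_{s_h+1}^{3/4}$ for every $h<H$. This gives $\lambda_D\le\tau^{3d(3/4)^H}<\tau$, a contradiction. ∎

### 3.2 A Hard Distribution of Attackers

Take $D$ from Lemma 3 and put $\sigma=\eta/(160D)$. Draw, independently and uniformly,
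$$\xi\in[-\tfrac14,\tfrac14]^m,\qquad G\in[-\sigma,\sigma]^{m\times D},\qquad y\in[0,1]^D.$$
Define
$$w^0=\xi+Gy,\qquad J=\{j:|w^0_j|\le\tfrac14-\sigma D\}.$$
Then $\|w^0\|_\infty\le1/2$ and $\Pr(j\notin J)=4\sigma D=\eta/40$.

Given $(w^0,y)$, the rows $G_j$ are independent, and each is uniform subject to $|w_j^0-\langle G_j,y\rangle|\le1/4$. For $j\in J$ this constraint always holds. Hence *the entries of $G$ in the rows $J$ remain independent and uniform on $[-\sigma,\sigma]$ given $w^0$, $y$ and the other rows.*

For a configuration $x$, let $\Sigma_J$ be the principal submatrix of $\Sigma=\Sigma_x(w^0)$ on $J$. Define
$$T_r=\sum_{l\ge r}\lambda_l(\Sigma_J).$$
This is the information left after removing the best $r-1$ directions.

**Lemma 4.** *There is a constant $C_1$ such that every fixed configuration satisfies:*

1. *$\Pr(T_d\ge t)\le Cn^{1/d}/\sqrt t$ for all $t>0$;*
2. *$\Pr(T_D\ge t)\le C/(n\sqrt t)$ for all $t\ge C_1n^{2/d}$;*
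3. *$\mathbb E\,T_1\le C\sqrt{m\ln n}$.*

*Proof.* For $r\le D$, let $G^{(r)}$ consist of the first $r$ columns $g_1,\dots,g_r$ of $G$, and put $S_r=(G^{(r)})^T\Sigma G^{(r)}$. We first show that
$$\Pr(T_r\ge t)\le2\Pr(S_r\succeq ctI).\tag{5}$$

Condition on $w^0$, $y$ and the rows outside $J$. This fixes $\Sigma$ and $T_r$. Let $Z_l$ be the squared distance from $\Sigma^{1/2}g_l$ to the span of the other $r-1$ vectors $\Sigma^{1/2}g_{l'}$. Given the other columns, $Z_l=\|\Pi\Sigma^{1/2}g_l\|_2^2$ for a fixed projection $\Pi$ of corank at most $r-1$. Its conditional mean is at least
$$\frac{\sigma^2}3\left\|\Pi(\Sigma^{1/2})_{\cdot J}\right\|_F^2\ge\frac{\sigma^2}3T_r,$$
by the Eckart–Young theorem. Here the subscript selects the columns in $J$.

By (B) and a union bound, $\min_lZ_l\ge cT_r$ with probability at least $1/2$. Every unit vector in $\mathbb R^r$ has a coordinate of magnitude at least $r^{-1/2}$, so $\lambda_r(S_r)\ge\min_lZ_l/r$. This proves (5).

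Now condition instead on $\xi$, $G$ and $y_{r+1},\dots,y_D$. As functions of $(y_1,\dots,y_r)$, the attack probabilities form an $r$-dimensional model with covariance $S_r$. Lemma 2 with $r=d$ gives part 1. Lemma 3 with $\tau=ct\ge n^{2/d}$ gives part 2, because $n\tau^{-d}\le\tau^{-d/2}\le\tau^{-1/2}$.

For part 3, the conditional mean bound with $r=1$ gives $\mathbb E\,g_1^T\Sigma g_1\ge\sigma^2\mathbb E\,T_1/3$. Also, $g_1^T\Sigma g_1$ is the derivative of $\langle g_1,\bar x\rangle$ with respect to $y_1$. Integrating over $y_1$, we get
$$\mathbb E\,g_1^T\Sigma g_1\le\mathbb E\left[\max_i\langle g_1,x_i\rangle-\min_i\langle g_1,x_i\rangle\right]\le2\sigma\sqrt{2m\ln n}.$$
The last step holds because each $\langle g_1,x_i\rangle$ is centered and sub-Gaussian with variance proxy $\sigma^2m$. ∎

### 3.3 Proof of Theorem 1

*Splitting each configuration.* Put $\sqrt t=C_2Kn^{1/d}/m$ for a large constant $C_2$. Since $K\ge m/d$, we can ensure $t\ge C_1n^{2/d}$. For a fixed configuration, let $R$ be the least integer $r\ge d-1$ with $T_{r+1}<t$. Since $T_n=0$, Lemma 4 gives
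$$\mathbb E[R-(d-1)]\le D\Pr(T_d\ge t)+n\Pr(T_D\ge t)\le\frac{Cn^{1/d}}{\sqrt t}\le\frac{\eta m}{40K}\tag{6}$$
when $C_2$ is large enough.

Moreover, $T_{R+1}\le\min(T_d,t)$ and $T_{R+1}\le T_1$. Integrating part 1 of Lemma 4 over $[0,t]$, and using part 3, gives
$$\mathbb E\,T_{R+1}\le\Gamma:=C\min\left\{\frac{Kn^{2/d}}m,\sqrt{m\ln n}\right\}.\tag{7}$$

*A poorly observed subspace.* Consider any successful defender with $N$ samples, and draw $w^0$ independently of her choices. Write $R_k$ and $T^k_r$ for the quantities of $x^k$. By (6), (7) and Markov's inequality, the following hold together with probability at least $0.7$:
$$m-|J|\le\frac{\eta m}4,\qquad\sum_kR_k\le(d-1)K+\frac{\eta m}4,\qquad\sum_kN_kT^k_{R_k+1}\le10N\Gamma.\tag{8}$$

Let $U$ consist of the vectors supported on $J$ that are orthogonal, for every $k$, to the top $R_k$ eigenvectors of the submatrix of $\Sigma_{x^k}(w^0)$ on $J$. Put $\mathcal I=\sum_kN_k\Sigma_{x^k}(w^0)$. Under (8),
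$$\ell:=\dim U\ge\eta m/2,\qquad\operatorname{tr}\mathcal I|_U\le10N\Gamma.\tag{9}$$

*Perturbing the weights.* Let the attacker have weights $w=w^0+\Delta$, where $\Delta\sim\mathcal N(0,b^2I_m)$ is independent of $w^0$ and of the defender's choices, and $b=50\epsilon/(\eta m)$. This distribution does not depend on the defender. For large $m$ we have $w\in[-1,1]^m$ with probability at least $0.95$, so she succeeds with probability at least $0.6$. We may thus fix $w^0$, her configurations and her counts so that (8) holds and her conditional success probability is at least $0.3$.

Write $\Delta=\Delta_U+\Delta_\perp$ with $\Delta_U=\Pi_U\Delta$. Consider a reference experiment in which the attacks come from $w^0+\Delta_\perp$, while success is still judged against $w$. There, $\Delta_U$ is independent of $(\hat f,\Delta_\perp)$. By (1), success confines $\Delta_U$ to a translate of the $\ell_1$ ball of radius $4\epsilon$ in $U$. By (C), the reference success probability is at most
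$$(2\pi b^2)^{-\ell/2}\frac{(8\epsilon)^\ell}{\ell!}\le\left(\frac{8e\epsilon}{\sqrt{2\pi}\,b\ell}\right)^\ell\le e^{-\ell},$$
as $b\ell\ge25\epsilon$. By data processing, the Kullback–Leibler divergence of the true experiment from the reference experiment is at least $0.3\ell-\ln2$.

On the other hand, given $\Delta$, the divergence between the two laws of the attacks is
$$\int_0^1a\sum_kN_k\,\Delta_U^T\Sigma_{x^k}(w^0+\Delta_\perp+a\Delta_U)\Delta_U\,da\le\tfrac12e^{\sqrt m\|\Delta\|_2}\Delta_U^T\mathcal I\Delta_U,$$
by (3). Since $bm\le50/\eta$, Gaussian concentration gives $\mathbb Ee^{2\sqrt m\|\Delta\|_2}\le C$. A positive semidefinite quadratic form $Q$ in a centered Gaussian vector satisfies $\mathbb EQ^2\le3(\mathbb EQ)^2$. Cauchy–Schwarz and (9) now give
$$0.15\eta m-\ln2\le Cb^2\operatorname{tr}\mathcal I|_U\le\frac{C\epsilon^2N\Gamma}{m^2}.$$
Thus $N\ge cm^3/(\epsilon^2\Gamma)$, and (7) completes the proof. ∎

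## 4 Constructing Near-Optimal Feature Configurations

We now show that the dependence on $K$ and $n^{2/d}$ in Theorem 1 is attained.

**Theorem 2.** *Fix $d\ge1$. If $m\ge1$, $n\ge2^d$, $K\ge1+\lceil(m-1)/d\rceil$ and $0<\epsilon\le1$, then*
$$N^*\le\frac C{\epsilon^2}\left(\frac{m^4}{Kn^{2/d}}+m^{5/2}\right).$$
*With this many attacks, a randomized non-adaptive defender obtains $\|\hat w-w\|_1\le\epsilon/2$ with probability at least $0.9$, for each $w\in[-1,1]^m$.*

Two distant targets are very informative if the attacker is nearly indifferent between them. The defender does not know in advance which pairs have this property. A family of rotated polygons solves the problem, since one of them has a nearly tied edge facing the attacker's preferred direction.

Let $q\ge2$ be even and let $L\ge1$ be an integer. For $0\le l<L$, define the regular $q$-gon
$$\Phi_l=\left\{\frac{2\pi l}{qL}+\frac{(2i+1)\pi}q:0\le i<q\right\}\pmod{2\pi}.$$
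Give $\phi\in\Phi_l$ probability proportional to $e^{u\sin\phi+v\cos\phi}$, and set
$$F(u,v)=\sum_l\mathbb E_l[\sin\phi],\qquad V(u,v)=\sum_l\operatorname{Var}_l(\sin\phi).$$
Differentiation and Cauchy–Schwarz give
$$\partial_uF=V,\qquad|\partial_vF|=\Big|\sum_l\operatorname{Cov}_l(\sin\phi,\cos\phi)\Big|\le\sqrt{LV}.\tag{10}$$

**Lemma 5.** *If $(u,v)=\varrho(\sin\theta,\cos\theta)$ with $\varrho\ge0$, then*
$$V(u,v)\ge\frac{\cos^2\theta}{5q^2}e^{-B},\qquad\text{where }B=\frac{4\pi^2\varrho}{q^2L}.$$

*Proof.* The family of polygons is invariant under $\phi\mapsto-\phi$ and $\phi\mapsto\phi+\pi$, so assume $\theta\in[0,\pi/2]$. Round $\theta$ down to a multiple $\psi$ of $2\pi/(qL)$, and put $\gamma=\theta-\psi$. One polygon has the vertices $\phi_k=\psi-(2k-1)\pi/q$. Let $p_k$ be their probabilities, and put $k_0=\lceil q/8\rceil$.

Probabilities decrease with angular distance from $\theta$. The vertex $\phi_0$ is a closest one. For $1\le k\le k_0$, the distance of $\phi_k$ is $\gamma+(2k-1)\pi/q\le\pi$. Thus $p_0\ge p_1\ge\dots\ge p_{k_0}$, and
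$$p_1=p_0e^{-2\varrho\sin(\pi/q)\sin\gamma}\ge p_0e^{-B}.$$

Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the sorted probabilities, padded with zeros. At most $2k+1$ vertices are at distance less than $(2k+1)\pi/q$ from $\theta$, and $\phi_k$ is one of them. Hence $p_k\ge p_{(2k+1)}$. Since $2k_0\ge q/4$,
$$\sum_{k=1}^{k_0}p_k\ge\frac12\sum_{r=3}^{2k_0+2}p_{(r)}\ge\frac{1-2p_0}8.$$
Use the first of these two bounds if $p_0\ge1/10$, and the second otherwise. In both cases $\sum_{k=1}^{k_0}p_k\ge e^{-B}/10$.

For $1\le k\le k_0$, the midpoint of $\phi_{k-1}$ and $\phi_k$ lies in $[-\pi/4,\theta]$. Therefore
$$|\sin\phi_{k-1}-\sin\phi_k|\ge2\sin(\pi/q)\frac{\cos\theta}{\sqrt2}\ge\frac{\sqrt8\cos\theta}q.$$
Each vertex belongs to at most two of these pairs. So the variance on this polygon is at least $\frac14\sum_{k=1}^{k_0}p_k(\sin\phi_{k-1}-\sin\phi_k)^2$, which gives the lemma. ∎

*Proof of Theorem 2.* Let $q$ be the largest even integer at most $\min\{n^{1/d},2m^{1/4}\}$, and put
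$$L=\max\left\{1,\left\lfloor\min\left\{\frac Km,\frac{4\sqrt m}{q^2}\right\}\right\rfloor\right\},\qquad\beta=\frac{q^2L}{24d\sqrt m}.$$
These choices give
$$\tfrac18\min\{Kn^{2/d}/m,\sqrt m\}\le q^2L\le4\sqrt m,\qquad\beta\le\frac1{6d}.\tag{11}$$

*A random basis.* Let $h_1=\mathbf 1$, and let $h_{jk}=\sqrt2\cos(\pi(j-1)(k-\frac12)/m)$ for $2\le j\le m$. These discrete cosine vectors are orthogonal, with squared norm $m$. Draw the coordinates of $z$ independently and uniformly from $[-1,-\frac12]\cup[\frac12,1]$. Let $a_j$ be the coordinatewise product of $z$ and $h_j$, so that $a_1=z$. Every $\Delta\in\mathbb R^m$ satisfies
$$\sum_j\langle a_j,\Delta\rangle^2=m\sum_kz_k^2\Delta_k^2\ge\tfrac14\|\Delta\|_1^2.\tag{12}$$
It therefore suffices to estimate $v=\beta\langle z,w\rangle$ and $u_j=\beta\langle a_j,w\rangle$ for $j\ge2$.

*The configurations.* For $2\le j\le m$ and $0\le l<L$, form the polygon
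$$\{\beta(a_j\sin\phi+z\cos\phi):\phi\in\Phi_l\}.$$
Divide these polygons into $\lceil(m-1)L/d\rceil$ groups of size at most $d$. Each group gives one configuration. Its targets are $\frac12\mathbf1$ plus a sum of one vertex from each polygon in the group.

There are at most $q^d\le n$ targets. They lie in $[0,1]^m$, because $\sqrt3\,d\beta<1/2$. The score factorizes over the group. One attack therefore yields an independent vertex of each polygon, with the law defined above for the parameters $(u_j,v)$. Observe $s$ attacks on each of these configurations, where $s$ is chosen below.

Add one configuration with the two targets $\frac12\mathbf1\pm z/(2\sqrt m)$, and observe $smL$ attacks on it. The total number of attacks is at most $2smL$. The number of configurations is at most $K$: this is the hypothesis if $L=1$, and follows from $mL\le K$ otherwise.

*The information collected.* Write $w=\|w\|_2\,\omega$ with $\omega$ a unit vector. Put $X_j=\langle a_j,\omega\rangle$ and $V_j=V(u_j,v)$. By (D) and Chebyshev's inequality, $1/300\le|X_1|\le10$ with probability at least $0.98$.

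We apply Lemma 5 with $\cos^2\theta=X_1^2/(X_1^2+X_j^2)$. Since $\|w\|_2\le\sqrt m$, we have $B\le2|X_1|+2|X_j|$. On the event above,
$$1/V_j\le Cq^2(1+X_j^2)e^{2|X_j|}.$$
Hoeffding's lemma gives $\mathbb Ee^{tX_j}\le e^{t^2}$ for all real $t$, so the right side has expectation at most $Cq^2$. By Markov's inequality, with probability at least $0.97$,
$$|X_1|\le10,\qquad\sum_{j\ge2}1/V_j\le Cmq^2.\tag{13}$$
Fix any $z$ satisfying (13).

*The estimator.* The two-target configuration has log-odds $v/(\beta\sqrt m)\in[-10,10]$. The empirical log-odds, clipped to this interval, has mean squared error at most $C/(smL)$. Rescaling gives an estimate $\hat v$ with
$$\mathbb E(\hat v-v)^2\le C\beta^2/(sL).$$

For each $j\ge2$, let $\hat F_j$ be the sum over $l$ of the empirical means of $\sin\phi$ on polygon $(j,l)$. It has mean $F(u_j,v)$ and variance $V_j/s$. Solve the monotone equation $F(\hat u_j,\hat v)=\hat F_j$ for $\hat u_j$, taking $\hat u_j=0$ if there is no unique solution. Then obtain $\hat w$ from the linear system $\beta\langle z,\hat w\rangle=\hat v$, $\beta\langle a_j,\hat w\rangle=\hat u_j$.

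To bound the error, define
$$\delta_j=\frac{e^4}{V_j}\left(|\hat F_j-F(u_j,v)|+e^2\sqrt{LV_j}\,|\hat v-v|\right),\qquad Z=(\hat v-v)^2+\sum_{j\ge2}\delta_j^2.$$
The variance bounds and (13) give $\mathbb EZ\le Cmq^2/s$. Take $s=\lceil C'mq^2/(\beta\epsilon)^2\rceil$ with $C'$ large. Then $Z\le\beta^2\epsilon^2/16<1$ with probability at least $0.99$. Assume that this holds.

Moving each coordinate of $(u_j,v)$ by at most $1$ changes each log-score by at most $2$. So $e^{-4}V_j\le V\le e^4V_j$ throughout that square. By (10),
$$|F(u_j,\hat v)-\hat F_j|\le e^{-4}V_j\delta_j,$$
and $F(\cdot,\hat v)$ has slope at least $e^{-4}V_j$ on $[u_j-1,u_j+1]$. Since $\delta_j<1$, the equation has a solution within $\delta_j$ of $u_j$, and by monotonicity it is unique. Now (12) gives
$$\|\hat w-w\|_1^2\le4Z/\beta^2\le\epsilon^2/4.$$

The overall success probability is at least $0.96$. The number of attacks is at most
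$$2smL\le\frac{Cm^2q^2L}{\beta^2\epsilon^2}\le\frac{Cm^3}{q^2L\,\epsilon^2},$$
and (11) completes the proof. ∎

Combining the two theorems gives the staircase.

**Corollary 1.** *Fix $a>0$ and $\kappa>0$, where either $\kappa\ge1$ or $1/\kappa$ is not an integer. Let $n=\lceil m^a\rceil$, $K=\lfloor\kappa m\rfloor$ and $d=\lceil1/\kappa\rceil$. As $m\to\infty$, uniformly in $0<\epsilon\le1$,*
$$\epsilon^2N^*=\begin{cases}\Theta(m^{3-2a/d})&\text{if }a\le d/4,\\ m^{5/2+o(1)}&\text{if }a>d/4.\end{cases}$$

*Proof.* Either $d=1$ and $K\ge m$, or $(d-1)\kappa<1<d\kappa$. In both cases Theorems 1 and 2 apply for large $m$. ∎

The factor $\sqrt{\ln n}$ cannot be dropped from Theorem 1. When configurations are free, it is correct up to a factor $\ln\ln n$.

**Corollary 2.** *If $4\le n\le2^m$ and $K$ is unrestricted, then $N^*=O(\epsilon^{-2}m^{5/2}\ln\ln n/\sqrt{\ln n})$.*

*Proof.* Split the features into $r=\lfloor\log_2n\rfloor$ blocks of size at most $2m/r$. Theorem 2 with two targets learns one block to $\ell_1$ error $\epsilon/(6r)$, with probability $0.9$, from $O((m/r)^{5/2}r^2/\epsilon^2)$ attacks. Repeat this independently $O(\ln r)$ times, and keep an estimate that is within $\epsilon/(3r)$ of a majority of the estimates. With probability at least $2/3$, every block then has error at most $\epsilon/(2r)$. A product configuration with $2^r\le n$ targets runs one comparison from each block, so the blocks share their attacks. ∎

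## 5 Related Work

*Learning attacker models.* The model and the uniform multiplicative guarantee are due to Shi et al. [16]. They build on Haghtalab et al. [9], who showed that very few defender strategies can suffice to learn a boundedly rational attacker. The bound in [16] applies to given configurations and arbitrary weights, through $\alpha$ and $\rho$. We optimize over the configurations, for bounded weights. We know of no earlier lower bound with this joint dependence on $m$, $n$ and $K$.

*Logistic regression.* With two targets, the problem is logistic regression. Hsu and Mazumdar [10], Chardon et al. [3] and Chen and Mazumdar [4] analyze Gaussian and other regular random designs. At signal strength $\sqrt m$, their rates already exhibit the exponent $5/2$ for those designs. Theorem 1 covers every non-adaptive design and any number of targets. Li and Xu [13] give minimax bounds for a prescribed pairwise design with bounded log-odds.

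The closest precursor of our first term is due to Dowty [7]. He bounds the Fisher volume of a logistic model with $K$ design points by $\binom Km\pi^m$. For $n=2$ and equal counts, this yields a determinant bound corresponding to the rate $m^4/K$. It does not address several targets, which are the source of the staircase.

*Designing choice experiments.* Braess and Dette [1] show, for several nonlinear models, that optimal designs need more support points as parameter uncertainty grows. Lee and Oh [12] compute designs for multinomial logit models. For items without features, Chierichetti et al. [5] study adaptive and non-adaptive query complexity, and Yu et al. [17] design experiments with few distinct assortments.

*Techniques.* Our random restriction is inspired by Kane's argument for Gaussian surface area [11]. Bounding a Hessian determinant through the image of a gradient map, as in Lemma 3, is the classical Monge–Ampère argument. The last step of Theorem 1 is a volume form of Fano's method, as in Duchi and Wainwright [8].

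## 6 Discussion

We close with the limits of these results.

First, a gap of at most $O(\sqrt{\ln n})$ remains when $Kn^{2/d}$ is much larger than $m^{3/2}$. Corollary 2 narrows it only for unrestricted $K$.

Second, our constants depend on $d$ and $\eta$. We do not determine the rate when $K=o(m)$, or the shape of the transition when $K/m$ approaches $1,\frac12,\frac13,\dots$ from below.

Third, Theorem 1 also applies to binary features and under feasibility constraints, since these only restrict the configurations available for learning. Theorem 2 uses continuous features and a random choice of configurations.

Finally, the lower bound concerns defenders who fix their configurations in advance and learn the whole score function. It does not apply to a defender who redesigns the honeynet after seeing attacks, or who only needs a good plan for one known network.
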